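# Centralizing bases for classical shadows: existence beyond abelian subgroups, and a counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical shadows protocol built on a group representation is easy to invert when its measurement basis is *centralizing*, meaning that the measurement channel is a scalar on each visible isotypic component. West *et al.* proved that a non-degenerate eigenbasis of an abelian subgroup has this property, and asked whether every representation admits a centralizing basis. We prove an existence theorem that needs no subgroup. An irreducible representation of large dimension $d$ has a centralizing basis whenever the fourth moment of its character lies a polylogarithmic factor below the trivial bound $d^2$. The resulting channel is exactly that of global Clifford shadows. This covers every irreducible representation, above an absolute dimension threshold, of every compact connected Lie group and every symmetric group. We also answer the general question negatively, with an explicit reducible representation that has no centralizing basis.

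## I. Introduction

Classical shadows (CS) estimate many expectation values of an unknown state from measurements in randomly rotated bases [1]. Forming the estimates requires inverting a linear map on operator space, the measurement channel. When the rotations come from a compact group $G$, Schur's lemma reduces this map to one matrix for each irreducible representation (irrep) of $G$. These matrices are scalars in the multiplicity-free case [2], but in general they can be exponentially large.

West *et al.* [3] showed that the choice of measurement basis can remove this difficulty. Their main theorem states that a non-degenerate eigenbasis of an abelian subgroup is *centralizing*: each of these matrices is a scalar on its image. The hypothesis is restrictive. It fails for the irreps of $\mathsf{SU}(q)$ with a repeated weight, and for large irreps of the symmetric group. Ref. [3] therefore singles out as its main open question whether every representation has a centralizing basis. Later work treats symmetric spaces [4] and sharper variance bounds for fermionic protocols [5]. To our knowledge the question has remained open.

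We give two results. The first replaces the subgroup hypothesis, for irreducible representations, by a weak bound on a character moment. We verify this bound for all sufficiently large irreps of compact connected Lie groups and of symmetric groups. The second is a reducible counterexample, which settles the question as posed.

The bases we obtain have $G$-orbits that are exact projective 2-designs. This property is automatic for unitary 2-designs [6] and for the defining representation of the symplectic group [7], where the symmetric square is irreducible. In our setting the invariant operators on the symmetric square can form a space of dimension nearly $d^2$. Other existence results for designs [8, 9] allow many freely chosen bases or points, whereas we have a single orthonormal basis.

The existence proof borrows three ideas: the tree expansion of a formal inverse [10], the estimation of a tensor network by ordering its vertices [11], and the use of tracelessness to control large-$d$ power counting [12].

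## II. Main results

Let a compact group $G$ act unitarily on a $d$-dimensional Hilbert space $\mathcal H$. We write $g$ also for the representing unitary, and all bases are orthonormal. With $\Pi_w=|w\rangle\langle w|$, the measurement channel of a basis $\mathcal W$ is
$$
\mathcal M(A)=\mathbb E_{g\sim G}\sum_{w\in\mathcal W}\operatorname{Tr}[A\,g\Pi_wg^\dagger]\;g\Pi_wg^\dagger .\tag{1}
$$
Its image, the span of the $g\Pi_wg^\dagger$, is the *visible space*. Let $\mathcal P^{\mathcal V}_\lambda$ project onto the part of the visible space that transforms in the irrep $V^\lambda$, of dimension $d_\lambda$.

**Definition 1** ([3]). The basis $\mathcal W$ is *centralizing* if $\mathcal M=\sum_\lambda a_\lambda\mathcal P_\lambda^{\mathcal V}$ for some scalars $a_\lambda$. It is a *Fourier basis* if it is a union of bases of irreducible submodules.

A non-degenerate commuting subgroup eigenbasis (NDCSE) is a Fourier basis of eigenvectors of an abelian subgroup $H$ that acts without multiplicity on each irreducible summand. Theorem 1 of Ref. [3] states that an NDCSE is centralizing, with $a_\lambda=\dim (V^\lambda)^H/d_\lambda$.

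For irreducible $\mathcal H$ with character $\chi$, put
$$
\kappa=d^{-2}\,\mathbb E_{g\sim G}|\chi(g)|^4 .
$$
Since $|\chi|\le d$ and $\mathbb E|\chi|^2=1$, we always have $\kappa\le1$. A small improvement on this bound is enough.

**Theorem 1.** *There are absolute constants $C_0,d_0$ with the following property. If $\mathcal H$ is irreducible, $d\ge d_0$ and $\kappa\le(\log d)^{-C_0}$, then $\mathcal H$ has a basis for which*
$$
\mathcal M(A)=\frac{A+\operatorname{Tr}[A]\,\mathbb 1}{d+1}.\tag{2}
$$
*This basis is centralizing, every operator is visible, and $a_\lambda=1/(d+1)$ for every nontrivial $\lambda$ in $\operatorname{End}\mathcal H$.*

For any basis $\operatorname{Tr}\mathcal M=d$, so the eigenvalues on traceless operators average to $1/(d+1)$. Hence Eq. (2) makes the smallest eigenvalue as large as possible.

The hypothesis holds with room to spare for two large families.

**Lemma 1.** *There is an absolute $c>0$ such that $\kappa\le\exp(-c(\log d)^{1/3})$ for every irrep of sufficiently large dimension $d$ of a compact connected Lie group or a symmetric group. The dimension threshold does not depend on the group.*

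Combining this with Theorem 1 gives:

**Theorem 2.** *There is an absolute constant $d_1$ such that every irrep of dimension at least $d_1$, of any compact connected Lie group or any symmetric group, has a centralizing basis with channel (2).*

For reducible representations, different summands must agree on the values $a_\lambda$. This can be impossible.

**Theorem 3.** *(a) The 44-dimensional $\mathsf{SU}(5)$-module $\mathbb C^5\oplus\operatorname{Sym}^2\mathbb C^5\oplus\mathfrak{sl}_5$ has no centralizing Fourier basis.*

*(b) There is an explicit finite-dimensional representation of $\mathsf{SU}(5)\times\mathsf U(16)\times\mathsf U(247)\times\mathsf U(14)\times\mathsf U(97)$ that has no centralizing basis of any kind.*

Theorems 1 and 3 are proved in Appendix B, and Lemma 1 in Appendix C.

## III. Applications

*The symmetric group.* For $n\ge5$, an irrep of $S_n$ has dimension $1$ or at least $n-1$. So for large $n$, every irrep of $S_n$ has a centralizing basis. This includes the irreps $[n/2,n/2]$, for which Ref. [3] rules out an NDCSE and leaves the existence of a centralizing basis open.

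*Degenerate weights.* Every abelian subgroup of $\mathsf{SU}(q)$ lies in a maximal torus, so an irrep with a repeated weight has no NDCSE. For $\mathsf{SU}(3)$ this excludes all irreps whose two Dynkin labels are positive. Theorem 2 covers all but finitely many of them.

*Estimators.* Under Eq. (2), the estimator of a traceless observable is $\hat o=(d+1)\langle w|g^\dagger Og|w\rangle$. No decomposition of $O$ into isotypic components is needed. Bounding each outcome probability by $\|\rho\|_\infty$ gives
$$
\operatorname{Var}[\hat o]\le(d+1)\|\rho\|_\infty\|O\|_2^2 .
$$
The second moment of $\hat o$ is linear in $\rho$. Its average over the $G$-orbit of any state is therefore $(1+1/d)\|O\|_2^2$, as for global Clifford shadows.

## IV. Discussion

Centralizing bases exist far beyond the reach of abelian subgroups, but they do not always exist. The obstruction in Theorem 3 lies in the interaction between summands. Each summand in part (a) has a centralizing basis of its own: a weight basis for the first two, and the Weyl–Heisenberg matrices for the third.

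Theorem 1 is an existence statement. It provides no efficient circuit for the change of basis, and it matches global Clifford shadows only up to second moments. An NDCSE, when available, remains more explicit. We also leave open whether every *irreducible* representation has a centralizing basis. A counterexample would need either $d<d_0$ or $\kappa>(\log d)^{-C_0}$.

## References

[1] H.-Y. Huang, R. Kueng and J. Preskill, Nat. Phys. **16**, 1050 (2020).

[2] S. Chen, W. Yu, P. Zeng and S. T. Flammia, PRX Quantum **2**, 030348 (2021).

[3] M. West, F. Sauvage, A. Sen, R. Forestano, D. Wierichs, N. Killoran, D. Grinko, M. Cerezo and M. Larocca, *Classical shadows with arbitrary group representations*, arXiv:2604.01429.

[4] R. Chang, M. Krumtünger, M. Larocca and M. West, arXiv:2605.05518.

[5] M. West, M. Cerezo and M. Larocca, arXiv:2606.27254.

[6] D. Gross, K. Audenaert and J. Eisert, J. Math. Phys. **48**, 052104 (2007).

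[7] M. West, A. A. Mele, M. Larocca and M. Cerezo, arXiv:2409.16500.

[8] A. Roy and A. J. Scott, J. Math. Phys. **48**, 072110 (2007).

[9] D. M. Kane, Trans. Amer. Math. Soc. **367**, 6387 (2015).

[10] H. Bass, E. Connell and D. Wright, Bull. Amer. Math. Soc. **7**, 287 (1982).

[11] J. A. Mingo and R. Speicher, J. Funct. Anal. **262**, 2272 (2012).

[12] D. Benedetti, S. Carrozza, R. Gurau and M. Kolanowski, Commun. Math. Phys. **371**, 55 (2019).

[13] B. Collins and P. Śniady, Commun. Math. Phys. **264**, 773 (2006).

[14] S. Matsumoto and J. Novak, Int. Math. Res. Not. **2013**, 362.

[15] A. Lempel, S. Even and I. Cederbaum, in *Theory of Graphs* (Gordon and Breach, 1967), p. 215.

[16] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).

[17] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups* (Cambridge, 2019), Ch. 5.

[18] K. R. Parthasarathy, R. Ranga Rao and V. S. Varadarajan, Ann. Math. **85**, 383 (1967).

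[19] T. W. Müller and J.-C. Schlage-Puchta, Adv. Math. **213**, 919 (2007).

[20] S. Olesker-Taylor, L. Teyssier and P. Thévenin, arXiv:2503.12735, Sec. 5.5.

[21] A. M. Vershik and S. V. Kerov, Funct. Anal. Appl. **19**, 21 (1985).

## Appendix A: Technical preliminaries

We use the following known results. Permutations act on $(\mathbb C^d)^{\otimes n}$ by permuting the factors, and $\mathcal T(A)=\mathbb E_{U\sim\mathsf U(d)}U^{\otimes n}AU^{\dagger\otimes n}$.

**Fact 1** [13, 14]. For $d\ge n$,
$$
d^n\mathcal T(A)=\sum_{\tau,\rho\in S_n}\operatorname{Tr}[A\tau^{-1}]\,\omega(\rho)\,\rho\tau,
\qquad
\sum_\rho\omega(\rho)\rho=\prod_{j=2}^n\Big(1+\frac1d\sum_{i<j}(i\,j)\Big)^{-1}.
$$

Let $|\rho|$ be the least number of transpositions with product $\rho$. Expanding the inverses gives at most $n^{2l}$ words of length $l$. Thus for $d\ge2n^2$,
$$
|\omega(\rho)|\le\sum_{l\ge|\rho|}(n^2/d)^l\le2n^{2n}d^{-|\rho|}.\tag{A1}
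$$

**Fact 2** [15]. The vertices of a connected graph without a cut vertex can be ordered so that each, except the first and last, has both an earlier and a later neighbor.

**Fact 3** [16]. Let $A_a$ be Hermitian $D\times D$ matrices with $\|\sum A_a^2\|_\infty\le v$, and let $\xi_a$ be independent standard Gaussians. Then $\Pr[\|\sum\xi_aA_a\|_\infty\ge u]\le2De^{-u^2/2v}$. Integrating gives $\mathbb E\|\sum\xi_aA_a\|^2_\infty\le2v\log(2eD)$.

**Fact 4** [17]. On the special unitary, special orthogonal or compact symplectic group of $n\times n$ matrices, with $n\ge3$, a function that is 1-Lipschitz in Hilbert–Schmidt norm exceeds its Haar mean by $u$ with probability at most $e^{-cnu^2}$. Here $c>0$ is absolute.

**Fact 5** [18]. If $G$ is a compact connected Lie group and $\mathcal H$ is irreducible, the multiplicity of $V^\lambda$ in $\operatorname{End}\mathcal H$ is at most the dimension of the zero weight space of $V^\lambda$.

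**Fact 6** [19–21]. There is $c>0$ such that, for large $n$, every irreducible character $\chi$ of $S_n$ has degree $d\le e^{-c\sqrt n}\sqrt{n!}$. Moreover, for $1\le F\le n$,
$$
|\chi(g)|/d\le d^{-c\log(n/F)/\log n}
$$
whenever $g$ has at most $F$ fixed points.

## Appendix B: Proofs of main results

Sections 1–4 prove Theorem 1. We start from a Haar-random basis, correct it by a truncated tree expansion, and remove the remaining error by a contraction argument. Sections 5 and 6 prove Theorem 3.

### 1. A fixed-point equation

Let $\mathcal H$ be irreducible and let $P_+$ project onto $\operatorname{Sym}^2\mathcal H$. Let $\mathcal Q$ be the real space of traceless Hermitian operators $Q=P_+QP_+$ that commute with every $g\otimes g$. Then
$$
m:=\dim\mathcal Q\le\dim\operatorname{End}_G(\mathcal H^{\otimes2})=\kappa d^2 .
$$
A partial trace of $Q\in\mathcal Q$ is invariant and traceless, so it vanishes by Schur's lemma. By symmetry, contracting any output leg of $Q$ with any input leg gives zero.

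Put $\Delta=\sum_i|ii\rangle\langle ii|$ and $\Delta_U=U^{\otimes2}\Delta U^{\dagger\otimes2}$. It suffices to find a unitary $U$ with $\operatorname{Tr}[Q\Delta_U]=0$ for all $Q\in\mathcal Q$. The $G$-twirl of $\Delta_U$ is then $2P_+/(d+1)$, which is Eq. (2) for the columns of $U$. We may assume $m\ge1$.

Let $\{X_\alpha\}$ be a basis of $\mathfrak u(d)$ that is orthonormal for $d\operatorname{Tr}[X^\dagger Y]$. Then
$$
\sum_\alpha X_\alpha\otimes X_\alpha=-\mathrm{SWAP}/d,\qquad\sum_\alpha X_\alpha^2=-\mathbb 1.\tag{B1}
$$
Write $\operatorname{ad}_X=[X\otimes\mathbb 1+\mathbb 1\otimes X,\,\cdot\,]$. Choose an orthogonal basis $Q_1,\dots,Q_m$ of $\mathcal Q$ with
$$
\|Q_a\|_2^2=\nu:=\frac{d+3}{16d^2}\le\frac1d,
$$
and define
$$
f_a(U)=d^2\operatorname{Tr}[Q_a\Delta_U],\qquad J_{a\alpha}=d^2\operatorname{Tr}[Q_a\operatorname{ad}_{X_\alpha}\Delta_U].
$$

This normalization gives $\mathbb E\,JJ^{\mathsf T}=\mathbb 1$ for Haar-random $U$. Indeed, $\mathcal Q$ lies in the $\mathsf U(d)$-irrep of highest weight $(2,0,\dots,0,-2)$. That irrep has dimension $d^2(d-1)(d+3)/4$, and $-\sum_\alpha\operatorname{ad}^2_{X_\alpha}$ acts on it as $4(d+1)/d$. The component of $\Delta$ in it is $\Delta-2P_+/(d+1)$, of squared norm $d(d-1)/(d+1)$. Schur orthogonality now gives $\mathbb E(JJ^{\mathsf T})_{ab}=\operatorname{Tr}[Q_aQ_b]/\nu$.

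For fixed $U$ and $y\in\mathbb R^m$, set
$$
X(y)=\sum_{a,\alpha}y_aJ_{a\alpha}X_\alpha,\qquad\Phi(y)=y-f(e^{X(y)}U).
$$
A fixed point of $\Phi$, for any one $U$, proves Theorem 1. Expanding the exponential gives $\Phi(y)=\sum_{k\ge0}\Phi_k(y,\dots,y)$, where $\Phi_0=-f(U)$, $\Phi_1=\mathbb 1-JJ^{\mathsf T}$ and
$$
\Phi_k(y_1,\dots,y_k)_a=-\frac{d^2}{k!}\operatorname{Tr}[Q_a\operatorname{ad}_{X(y_1)}\cdots\operatorname{ad}_{X(y_k)}\Delta_U]\qquad(k\ge2).
$$
We also need the forms $\Theta_k(y_1,\dots,y_k)=d\operatorname{Tr}[X(y_1)\cdots X(y_k)]$.

### 2. Networks of invariant tensors

A *network* is a finite family of operators on $\mathcal H^{\otimes2}$, its vertices, with the output legs matched to the input legs. Its value is the full contraction. We allow closed wires without vertices; each is a connected component of value $d$. With $\mathsf T_2$ the partial transpose, put
$$
\|Q\|_*=\max\{d^{-1/2}\|Q\|_2,\ \|Q\|_\infty,\ \|Q^{\mathsf T_2}\|_\infty\}.
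$$

**Lemma 2.** *A connected network with vertices $Q_v\in\mathcal Q$ has absolute value at most $d\prod_v\|Q_v\|_*$. It vanishes if it has a loop at a vertex, or a cut vertex.*

*Proof.* A loop is a partial trace and gives zero. Suppose that deleting $v$ disconnects the network. Each piece has equally many incoming and outgoing edges, so there are two pieces, each with one edge of either kind. Each piece is an invariant operator on $\mathcal H$, hence a scalar. The value again contains a partial trace of $Q_v$ and vanishes.

Otherwise, contract the vertices in the order of Fact 2. The first and last act as vectors, of norm $\|Q_v\|_2\le\sqrt d\,\|Q_v\|_*$. Every other vertex acts as a matrix from its earlier edges to its later edges, tensored with an identity.

If the legs split as $2+2$, the symmetry of $Q_v$ shows that this matrix has norm $\|Q_v\|_\infty$ or $\|Q_v^{\mathsf T_2}\|_\infty$. If they split as $1+3$, its Gram matrix on the single leg is invariant and hence scalar, so the norm is $d^{-1/2}\|Q_v\|_2$. Multiplying the norms proves the bound. ∎

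A *bond* is a pair of vertices that jointly carry $\sum_aQ_a\otimes Q_a$. Define
$$
\varepsilon^2=\kappa+4\log(2ed^2)/d .
$$

**Lemma 3.** *Suppose the vertices of a network are paired into $s$ bonds. Let it have $c$ components, and $b$ components when bonds also count as edges. Then its absolute value is at most $3^sd^{2b-c}\varepsilon^{2(s-c+b)}$.*

*Proof.* First consider a network with $c$ components and $p$ bonds that form a forest on those components. Let the other vertices carry fixed $Q_v\in\mathcal Q$. We claim the bound
$$
3^pd^{c-2p}\prod_v\|Q_v\|_*.\tag{B2}
$$
For $p=0$ this is Lemma 2. Otherwise choose a bond. If either of its vertices has a loop or is a cut vertex, the value is zero. If not, deleting them leaves two connected pieces $Y,Y'$. These are invariant operators on $\mathcal H^{\otimes2}$ for each value of the other bond indices, so
$$
\sum_a\operatorname{Tr}[Q_aY]\operatorname{Tr}[Q_aY']
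=\nu\left(\operatorname{Tr}[P_+YP_+Y']-\frac{\operatorname{Tr}[P_+Y]\operatorname{Tr}[P_+Y']}{\operatorname{Tr}P_+}\right).
$$
Insert $P_+=(\mathbb 1+\mathrm{SWAP})/2$. The first term becomes an average of networks with $c-1$ components, with coefficient at most $d^{-1}$. The second becomes an average of networks with $c$ components, with coefficient at most $2d^{-3}$. In both, the remaining $p-1$ bonds form a forest. Induction proves (B2).

Next let $\mathsf Q=\sum_a\xi_aQ_a$ with independent standard Gaussians $\xi_a$. An irrep $V^\mu$ occurs in $\mathcal H\otimes\mathcal H$ with multiplicity
$$
n_\mu=\dim\operatorname{Hom}_G(\mathcal H,\mathcal H^*\otimes V^\mu)\le d_\mu .
$$
The squares of an orthonormal Hermitian basis of $\operatorname{End}_G(\mathcal H^{\otimes2})$ sum to $\bigoplus_\mu(n_\mu/d_\mu)\mathbb 1\le\mathbb 1$. Hence $\sum_aQ_a^2\le\mathbb 1/d$. The same argument on $\mathcal H\otimes\mathcal H^*$ applies to the $Q_a^{\mathsf T_2}$. Fact 3 and $\mathbb E\|\mathsf Q\|_2^2\le m/d$ give $\mathbb E\|\mathsf Q\|_*^2\le\varepsilon^2$.

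In the given network, keep a spanning forest of $c-b$ bonds. Write each other bond as $\mathbb E\,\mathsf Q\otimes\mathsf Q$, using independent copies of $\mathsf Q$. Now apply (B2) and take expectations. ∎

### 3. Averaging over the initial basis

Regard $\Phi_k$ as a tensor with $k+1$ indices in $\{1,\dots,m\}$, and $\Theta_k$ as one with $k$ indices. A *diagram of size $s$* is a connected full contraction, along $s$ pairs of indices, of copies of the $\Phi_k$ and at most one $\Theta_k$ with $k\ge3$.

**Lemma 4.** *There is an absolute $C$ such that, if $\varepsilon\le1$, $s\ge2$ and $d\ge2(4s+1)^2$, every diagram $\mathcal D$ of size $s$ satisfies*
$$
|\mathbb E_U\mathcal D|\le d^2\,(s^C\varepsilon^{1/3})^s .
$$

*Proof.* *Step 1: a trace formula.* Give each of the $2s$ indices an *ordinary* vertex with two tensor slots. If some $\Theta_k$ is present, give it one extra vertex with a single slot. There are $n\le4s+1$ slots in total.

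Define two operators on $\mathcal H^{\otimes n}$, both equal to the identity on the extra slot. The operator $\mathbf Q$ has a bond on each contracted pair. The operator $\boldsymbol\Delta$ has $\Delta$ on each ordinary vertex, except that the two vertices of each $\Phi_1$ jointly carry $\Delta^{\otimes2}-\mathcal T(\Delta^{\otimes2})$. This exception accounts for $\Phi_1=\mathbb EJJ^{\mathsf T}-JJ^{\mathsf T}$.

For distinct vertices put
$$
K_{vv'}=\sum_\alpha\operatorname{ad}^{(v)}_{X_\alpha}\operatorname{ad}^{(v')}_{X_\alpha},
$$
where on the extra vertex $\operatorname{ad}_X$ is replaced by left multiplication by $X$. A tensor has vertices $v_0,\dots,v_k$, with $v_0$ its output index or the extra vertex. Associate to it $K_{v_0v_1}\cdots K_{v_0v_k}$, and let $\mathbf K$ be the product over all tensors. It has at most $2s$ factors. Dropping signs and the factors $1/k!$, the definitions give
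$$
|\mathbb E\mathcal D|\le\big|\operatorname{Tr}[\mathbf Q\,\mathbf K(d^n\mathcal T\boldsymbol\Delta)]\big|.\tag{B3}
$$

*Step 2: the initial coefficients.* A permutation $\sigma$ of the slots defines a graph on the vertices, with edges $i\to\sigma(i)$. Let $c(\sigma)$ count its components. We claim that
$$
|\operatorname{Tr}[\boldsymbol\Delta\tau^{-1}]|\le C^sd^{c(\tau)}.\tag{B4}
$$
A network of copies of $\Delta$ contributes exactly $d$ per component. By Fact 1 and (A1),
$$
\mathcal T(\Delta^{\otimes2})=\sum_{\rho\in S_4}O(d^{c(\rho)-4})\,\rho .
$$
Replacing two vertices by the four wires of $\rho$ adds at most three components. It adds at most two if $c(\rho)=2$, since each vertex is then replaced separately by two wires. The coefficient of $\rho$ compensates in both cases, which proves (B4).

Moreover, the trace in (B4) vanishes if the two vertices of some $\Phi_1$ form a union of components of $\tau$. This is because $A-\mathcal TA$ is orthogonal to all permutations.

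*Step 3: tracking powers of $d$.* A *term* is an operator
$$
[\sigma,\pi]=d^{2|\pi|-c(\sigma)}\sigma,
$$
where $\pi$ is a partition of the vertices into $|\pi|$ blocks, each a union of components of $\sigma$.

Multiplying $\sigma$ on the left by a transposition exchanges the heads of two edges. Call the result $\sigma'$, and let $\pi'$ be obtained by merging the blocks that contain those edges. Then
$$
2|\pi|-c(\sigma)-1\le2|\pi'|-c(\sigma').\tag{B5}
$$
To see this, note that every edge lies on a cycle, so deleting one edge never disconnects a component. If the two edges lie in different components, then $c(\sigma')=c(\sigma)-1$ and $|\pi'|\ge|\pi|-1$. If they lie in the same component, then $\pi'=\pi$ and $c(\sigma')\le c(\sigma)+1$. Thus $d^{-1}$ times a transposition maps a term to a term, with a coefficient of at most one.

Now $K_{vv'}\sigma$ is a sum of at most 16 signed expressions. Each inserts $X_\alpha$ on an edge at $v$ and on an edge at $v'$. By (B1), distinct edges give $-d^{-1}$ times a transposition. Coinciding edges give $-1$, and then $v,v'$ already share a block. So $K_{vv'}$ maps a term to at most 16 terms, with coefficients of modulus at most one. Their partitions coarsen $\pi$ and place $v,v'$ together.

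Expand $d^n\mathcal T\boldsymbol\Delta$ by Fact 1. The operator $d^{c(\tau)}\tau$ is a term whose blocks are the components of $\tau$. Factor each $\rho$ into $|\rho|$ transpositions, use (A1), (B4) and (B5), and then apply $\mathbf K$. This writes $\mathbf K(d^n\mathcal T\boldsymbol\Delta)$ as a combination of terms whose coefficients have total modulus at most
$$
(n!)^2\,C^s\,2n^{2n}\,16^{2s}\le s^{C's}.
$$
In every term that occurs, the vertices of each tensor lie in a single block. By the vanishing statement in Step 2, no block consists of a single $\Phi_1$.

*Step 4: bounding a term.* Apply Lemma 3 to $\operatorname{Tr}[\mathbf Q\sigma]$, treating the extra vertex as a wire, with $c=c(\sigma)$. Merging the components into the blocks of $\pi$ takes $c-|\pi|$ identifications. Together with the bonds, these connect the whole graph, because the diagram is connected. Hence $j:=c-|\pi|-(b-1)\ge0$. Since $\varepsilon\ge1/d$,
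$$
\big|\operatorname{Tr}\big[\mathbf Q\,[\sigma,\pi]\big]\big|
\le3^sd^{2-2j}\varepsilon^{2(s-|\pi|+1-j)}
\le3^sd^2\varepsilon^{2(s-|\pi|)} .
$$

Let $k_B$ count the ordinary vertices in a block $B$. If some $k_B=1$, the network has a loop and vanishes. A block with $k_B=2$ consists of two copies of $\Phi_0$. Every other block has $k_B-2\ge k_B/3$.

Since the diagram is connected and $s\ge2$, no two copies of $\Phi_0$ are contracted together. So at least $s$ indices belong to other tensors, and
$$
2(s-|\pi|)=\sum_B(k_B-2)\ge s/3 .
$$
Substituting in (B3) proves the lemma. ∎

### 4. Proof of Theorem 1

Put $L=\lceil\log_2d\rceil$, $r=10L$ and $\theta=10^{-4}$. We use only diagrams of size $s\le2L(r^2+1)=O(\log^3d)$. For sufficiently large $C_0$ and $d_0$, Lemma 4 bounds the expectation of each by $d^2\theta^s$.

For a rooted plane tree $t$ whose root has subtrees $t_1,\dots,t_k$, define recursively
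$$
y_t=\Phi_k(y_{t_1},\dots,y_{t_k}).
$$
Let $|t|$ be the number of nodes. If $|t|\ge2$ and $\ell$ is a leaf, replacing $\Phi_0$ at $\ell$ by a variable defines a matrix $A_{t,\ell}$, with $y_t=A_{t,\ell}\Phi_0$.

For $|t|\le r^2+1$, the quantities
$$
\operatorname{Tr}[(A_{t,\ell}A_{t,\ell}^{\mathsf T})^L],
\qquad
\Theta_{2L}(y_t,\dots,y_t)=(-1)^Ld\operatorname{Tr}|X(y_t)|^{2L}
$$
are diagrams of sizes $2L(|t|-1)$ and $2L|t|$. Since $d^{1/L}\le2$, Jensen's inequality gives
$$
\mathbb E\|A_{t,\ell}\|_\infty\le2\theta^{|t|-1},\qquad\mathbb E\|X(y_t)\|_\infty\le2\theta^{|t|}.
$$
There are at most $4^n$ plane trees with $n$ nodes, and
$$
\sum_{n\ge2}2n8^n\theta^{n-1}+\sum_{n\ge1}2(4\theta)^n<1/8 .
$$
We can therefore fix $U$ such that, summing over trees with at most $r^2+1$ nodes,
$$
\sum_{t,\ell}2^{|t|}\|A_{t,\ell}\|_\infty+\sum_t\|X(y_t)\|_\infty\le1/8.\tag{B6}
$$

We also need some deterministic bounds. Since $\nu\le1/d$ and $\|\Delta\|_2=\sqrt d$, Bessel's inequality gives $|\Phi_0|\le d^2$, $|JJ^{\mathsf T}y|\le4d^2\|X(y)\|_\infty$ and
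$$
|\Phi_k(y_1,\dots,y_k)|\le d^2\frac{4^k}{k!}\prod_i\|X(y_i)\|_\infty\qquad(k\ge2).\tag{B7}
$$
From $d\|X(y)\|_2^2=y^{\mathsf T}JJ^{\mathsf T}y$ we get $\|X(y)\|_\infty\le4d|y|$. As $\operatorname{ad}_{X(y)}$ is skew-adjoint, Duhamel's formula gives $\|D^2\Phi\|\le d^2(16d)^2$ everywhere.

Let $\hat y=\sum_{|t|\le r}y_t$, and let $\Phi^{\le r}$ be the Taylor polynomial of degree $r$. Expanding $\Phi^{\le r}(\hat y)$ gives a sum of $y_t$ over distinct trees with at most $r^2+1$ nodes, including all trees with at most $r$ nodes. Likewise $D\Phi^{\le r}(\hat y)$ is a sum of distinct $A_{t,\ell}$. By (B6),
$$
|\Phi^{\le r}(\hat y)-\hat y|\le2^{-r}d^2,\qquad
\|D\Phi^{\le r}(\hat y)\|\le\tfrac18,\qquad
\|X(\hat y)\|_\infty\le\tfrac18 .
$$
By (B7), the terms of degree above $r$ contribute at most $2^{-r}d^2$ to $\Phi(\hat y)$, and at most $16d^32^{-r}$ to its derivative. Since $2^{-r}\le d^{-10}$, we obtain
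$$
|\Phi(\hat y)-\hat y|\le2d^{-8},\qquad\|D\Phi(\hat y)\|\le1/4 .
$$
On the closed ball of radius $d^{-6}$ about $\hat y$, we have $\|D\Phi\|\le1/4+256d^{-2}\le1/2$. So $\Phi$ is a contraction of this ball into itself, and has a fixed point. ∎

### 5. Three incompatible irreps of SU(5)

By Schur's lemma, $\mathcal M$ acts on the $\lambda$-isotypic component as $d_\lambda^{-1}T^\lambda\otimes\mathbb 1$. Here $T^\lambda$ is the Gram matrix of the components of $\Pi_w$ in the copies of $V^\lambda$, summed over $w$. A basis is centralizing exactly when, for each $\lambda$, all nonzero eigenvalues of $T^\lambda$ equal a single number $t_\lambda$.

More generally, a random unit vector $x$ in an irrep $V$ defines a channel and matrices $T^\lambda$, by replacing $\sum_w$ in Eq. (1) with $(\dim V)\,\mathbb E_x$. Call a list of irreps *compatible* if there are such random vectors, and numbers $t_\lambda$ common to the list, for which every $T^\lambda$ has spectrum in $\{0,t_\lambda\}$.

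A centralizing Fourier basis makes the summands compatible. The next lemma therefore proves Theorem 3(a).

**Lemma 5.** *The $\mathsf{SU}(5)$-irreps $V_1=\mathbb C^5$, $V_2=\operatorname{Sym}^2\mathbb C^5$ and $V_3=\mathfrak{sl}_5$ are not compatible.*

*Proof.* Suppose they are. Label irreps by their dimensions. On each $V_i$ the traces of the $T^\lambda$ sum to $\dim V_i$, and the trivial irrep contributes $1$. From $\operatorname{End}V_1=1\oplus24$ we get $t_{24}=4$. From $\operatorname{End}V_2=1\oplus24\oplus200$ we then get $t_{200}\in\{10,14\}$.

On $V_3$, identify $|x\rangle\langle x|$ with $x\otimes x^\dagger$ in
$$
24\otimes24=1\oplus24\oplus24\oplus75\oplus126\oplus\overline{126}\oplus200 .
$$
Put $\alpha=\mathbb E|\operatorname{Tr}x^2|^2$, $\beta=\mathbb E\|xx^\dagger\|_2^2$ and $\gamma=\mathbb E\|x^2\|_2^2$.

The two copies of $24$ are given by the commutator $\mu_-$ and the traceless anticommutator $\mu_+$. These maps satisfy $\mu_-\mu_-^\dagger=10$ and $\mu_+\mu_+^\dagger=42/5$. Since $[x,x^\dagger]$ is traceless and orthogonal to $\{x,x^\dagger\}$, the matrix $T^{24}$ is diagonal, with entries
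$$
p_-=\tfrac{24}5(\beta-\gamma),\qquad p_+=\tfrac{40}7\big(\beta+\gamma-\tfrac25\big).
$$

Let $Y_\pm$ be the compressions of $x\otimes x^\dagger$ to $\operatorname{Sym}^2\mathbb C^5$ and $\Lambda^2\mathbb C^5$. They have traces $\pm\frac12$, partial traces $\pm\frac14\{x,x^\dagger\}$, and $\mathbb E\|Y_\pm\|_2^2=(1\pm2\gamma+\alpha)/4$. Their trivial components have squared norms $1/60$ and $1/40$. Their adjoint components have squared norms $\|\mu_+(x\otimes x^\dagger)\|_2^2/(4(5\pm2))$. What remains lies in $200$ and $75$, respectively. The scalars $T^{200}$ and $T^{75}$ are therefore
$$
p_{200}=6\alpha+12\gamma+\tfrac{28}5-\tfrac3{10}p_+,\qquad
p_{75}=6\alpha-12\gamma+\tfrac{27}5-\tfrac7{10}p_+ .
$$
Compatibility requires $p_\pm\in\{0,4\}$. Then $p_{200}>0$, so $p_{200}\in\{10,14\}$. There are three cases.

*Case $p_+=4$, $p_-=0$.* Here $\gamma=11/20$, so $p_{200}=15+p_{75}\ge15$, a contradiction.

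*Case $p_+=p_-=4$.* Here $\gamma=2/15$ and $p_{200}=6+6\alpha$, so $\alpha\ge2/3=5\gamma$. This forces equality in $|\operatorname{Tr}x^2|^2\le5\|x^2\|_2^2$ almost surely, so $x^2$ is scalar. A traceless $5\times5$ matrix with scalar square has square zero. This contradicts $\gamma>0$.

*Case $p_+=0$.* Here $p_-\le48/25$, so $p_-=0$. Thus $\sqrt5\,x$ is almost surely unitary, and $p_{200}=8+6\alpha$. This requires $\alpha\ge1/3$.

Let $e^{i\phi_j}$ be the eigenvalues of $\sqrt5\,x$. Choose the overall phase so that
$$
|\operatorname{Tr}x^2|=1-\tfrac25S,\qquad S=\sum_j\sin^2\phi_j .
$$
Put $u_j=1-|\cos\phi_j|$ and $u=\max_ju_j$. Since $\sum\cos\phi_j=0$ and five signs have an odd sum, $\sum u_j\ge1$. Hence $S=\sum u_j(2-u_j)\ge2-u$. Since $\sum\sin\phi_j=0$, Cauchy–Schwarz also gives $S\ge\frac54u(2-u)$.

Using the first bound for $u\le4/5$ and the second otherwise, we find $S\ge6/5$. Thus $\alpha\le(13/25)^2<1/3$, a contradiction. ∎

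### 6. Excluding all other bases

A general basis may superpose different summands. We now enlarge the representation so that superpositions cannot avoid the obstruction of Lemma 5.

**Lemma 6.** *A centralizing basis splits into bases of invariant subspaces, called sectors, with the following property. If $w$ lies in a sector with projector $P$ and dimension $D$, then $\mathbb E_g\,g\Pi_wg^\dagger=P/D$.*

*Proof.* Since $\mathcal M(\mathbb 1)=\mathbb 1$, the channel fixes every visible invariant operator. In particular it fixes $A=\mathbb E_g\,g\Pi_wg^\dagger$. So
$$
\|A\|_2^2=\operatorname{Tr}[A\mathcal M(A)]=\sum_{w'}\langle w'|A|w'\rangle^2,
$$
and $A$ is diagonal. The invariant diagonal operators form a commutative $*$-algebra. Take its minimal projectors to define the sectors. Then $A$ is a combination of these projectors, and $\operatorname{Tr}[PA]=\langle w|P|w\rangle$ determines the coefficients. ∎

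The channel is the direct sum of the channels of the sectors. Any union of sectors is therefore centralizing, with the same numbers $t_\lambda$.

**Lemma 7.** *Let $G=\mathsf U(N)\times G'$ act on*
$$
(\mathbb C^N)^{\oplus M}\oplus(\mathbb C^N\otimes Z)\oplus\mathcal K .
$$
*Here $\mathcal K$ is a sum of $\ell$ irreps of $G'$, and $Z$, of dimension $z$, is zero or a nontrivial irrep of $G'$. Suppose $M\ge\ell+2$ and $N>M+z$. Then for every centralizing basis:*

1. *the adjoint irrep of $\mathsf U(N)$ has $t_{\rm ad}=N-1$;*
2. *$\mathcal K$ is a sum of sectors;*
3. *the component of each basis vector in $\mathbb C^N\otimes Z$ is a product vector.*

*Proof.* Consider a sector of dimension $D$ that contains $k$ copies of $\mathbb C^N$ and $e\in\{0,1\}$ copies of $\mathbb C^N\otimes Z$, with $e=0$ if $Z=0$. Let $\sigma_w$ be the unnormalized reduced state on $\mathbb C^k\oplus Z^{\oplus e}$ of the part of $w$ in these summands.

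The multiplicity space of the adjoint irrep is $\operatorname{End}(\mathbb C^k)\oplus(\mathbb C\mathbb 1_Z)^{\oplus e}$. On it, $T=T^{\rm ad}$ has quadratic form
$$
\langle B,TB\rangle=\sum_w\Big(\operatorname{Tr}[B\sigma_wB^\dagger\sigma_w]-\tfrac1N|\operatorname{Tr}B\sigma_w|^2\Big).
$$
By Lemma 6, $\sigma_w$ compresses to $(N/D)\mathbb 1$ on $\mathbb C^k$. The compression of $T$ to $\operatorname{End}(\mathbb C^k)$ therefore equals $N^2/D$ on traceless matrices, and $N(N-k)/D$ on the identity.

If $e=1$, then $\sigma_w$ compresses to $(Nz/D)\rho_w$ on $Z$, for a state $\rho_w$. The last diagonal entry of $T$ is
$$
\frac{Nz}D\big(N\,\mathbb E_w\operatorname{Tr}\rho_w^2-1\big)\in\Big[\frac{N(N-z)}D,\ \frac{Nz(N-1)}D\Big].\tag{B8}
$$

Suppose $k\ge2$. Some nonzero traceless $B$ has $TB$ orthogonal to $\mathbb 1_Z$. It is then an eigenvector, so $t_{\rm ad}=N^2/D$. The matrix $T/t_{\rm ad}$ must be a projector, so its diagonal entries are at most one and its trace is an integer. But its trace falls short of $k^2+e$ by an amount in $[k/N,(k+z)/N]\subset(0,1)$. This is impossible, so $k\le1$ in every sector.

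At most $\ell+1<M$ sectors contain anything other than copies of $\mathbb C^N$. Some sector thus equals $\mathbb C^N$, which gives $t_{\rm ad}=N-1$. In any sector with $k+e>0$ we have $T\ne0$, and so
$$
N-1\le\operatorname{Tr}T\le(N-1)\,\frac{N(k+ez)}D\le N-1 .
$$
Equality shows that the sector contains no part of $\mathcal K$, and that each $\rho_w$ is pure. ∎

*Proof of Theorem 3(b).* Let $\mathcal K$ be a sum of $\ell$ irreps of a group $G'$, and let $V$ be an irrep of $G'$. Choose
$$
M'=\ell+2,\qquad N'>\max(M',\dim V),\qquad M=2\ell+4,\qquad N>M+N'\dim V .
$$
Put $\mathcal X=\mathbb C^N\otimes\mathbb C^{N'}\otimes V$, and form the $\mathsf U(N)\times\mathsf U(N')\times G'$-module
$$
\mathcal K[V]=(\mathbb C^N)^{\oplus M}\oplus\mathcal X\oplus(\mathbb C^{N'})^{\oplus M'}\oplus\mathcal K .
$$
Suppose it has a centralizing basis. Apply Lemma 7 first with $Z=\mathbb C^{N'}\otimes V$, and then to $(\mathbb C^{N'})^{\oplus M'}\oplus\mathcal K$ with $Z=0$. We find that $\mathcal K$ is a sum of sectors, and that the adjoint irrep of $\mathsf U(N')$ has $t=N'-1$.

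The sector containing $\mathcal X$ contains nothing else except possibly a copy of $\mathbb C^N$. Let $D$ be its dimension. The $\mathcal X$-components of its basis vectors are products across $\mathbb C^N$ and $\mathbb C^{N'}\otimes V$. Their normalized reduced states $\rho'_w$ on $\mathbb C^{N'}$ therefore have rank at most $\dim V<N'$.

The adjoint irrep of $\mathsf U(N')$ occurs once in the operators on this sector. As in (B8), its scalar $T$ is
$$
\frac{\dim\mathcal X}D\big(N'\,\mathbb E_w\operatorname{Tr}\rho_w'^{\,2}-1\big).
$$
This is positive by the rank bound, so it must equal $N'-1$. That forces $D=\dim\mathcal X$ and makes every $\rho'_w$ pure.

Thus $\mathcal X$ is itself a sector, and its basis vectors have the form $\xi_w\otimes\xi'_w\otimes x_w$. The channel preserves $\mathbb 1\otimes\mathbb 1\otimes\operatorname{End}V$. There it equals the channel of the random vector $x_w$, with $w$ uniform.

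Finally, take
$$
\mathcal H=(V_3[V_2])[V_1],
$$
with $(M',N',M,N)=(3,16,6,247)$ for the inner step and $(13,14,26,97)$ for the outer step. Applying the argument twice, a centralizing basis of $\mathcal H$ would give random vectors in $V_1,V_2,V_3$ whose channels are all restrictions of $\mathcal M$. These three irreps would be compatible, contradicting Lemma 5. ∎

## Appendix C: Details of applications

We prove Lemma 1. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 1. Compact connected Lie groups

Let $\mathsf T$ be a maximal torus, and let $m_\lambda$ be the multiplicities in $\operatorname{End}\mathcal H$. By Fact 5,
$$
\kappa=d^{-2}\sum_\lambda m_\lambda^2\le d^{-2}\sum_\lambda m_\lambda\dim(V^\lambda)^{\mathsf T}=\mathbb E_{t\sim\mathsf T}|\chi(t)/d|^2.\tag{C1}
$$
The highest weight has multiplicity one, so (C1) gives $\kappa\le1-1/d$ for $d>1$.

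After passing to a finite cover, $G$ is a product of a torus and simply connected simple groups. The quantity $\kappa$ is multiplicative over the factors, and $x^{1/3}$ is subadditive. It therefore suffices to treat simple $G$ and large $d$; factors of bounded dimension are absorbed by decreasing $c$. Let $G$ have rank $r$ and $p\le2r^2$ positive roots.

*Small rank: $r\le(\log d)^{1/3}$.* The Weyl group has order at most $2^p$, so the Weyl character formula gives $|\chi|\le2^p\prod_{\alpha>0}|1-e^\alpha|^{-1}$. By (C1) and Hölder's inequality,
$$
\kappa\le\mathbb E_{\mathsf T}|\chi/d|^{1/(2p)}\le\sqrt2\,d^{-1/(2p)}\int_0^{2\pi}|1-e^{i\phi}|^{-1/2}\frac{d\phi}{2\pi}\le Ce^{-(\log d)^{1/3}/4}.
$$

*Large rank: $r>(\log d)^{1/3}$.* Now $G$ is classical, with defining module $\mathbb C^n$, and $r\le n\le d$.

Let $v_i$ be the unit highest weight vector of the $i$-th fundamental representation. There is a projector $P_i$ on $\mathbb C^n$, of rank $j_i\le n/2$, such that
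$$
|\langle v_i|g|v_i\rangle|^2\le|\det(P_igP_i)|,\tag{C2}
$$
with the determinant taken on the range of $P_i$. Indeed, $v_i$ is a decomposable vector in $\Lambda^{j_i}\mathbb C^n$ or its dual. The exception is a spin representation, where this holds for $v_i\otimes v_i$ with $j_i=r$.

Let $a_i$ be the Dynkin labels of $\mathcal H$, and put $k=\sum a_ij_i$. Then $d\le n^k$.

If $k\le\sqrt{\log n}$, no spin label occurs. So $\mathcal H$ lies in a tensor product of $k$ copies of $\mathbb C^n$ or its dual. The first fundamental theorem of invariant theory gives $\mathbb E|\chi|^4\le(4k)!\le n\le d$. Hence $\kappa\le1/d$.

Otherwise $k>(\log d)^{1/3}$. Take $g=hth^{-1}$, with $h\sim G$ and $t\sim\mathsf T$. Schur's lemma gives $\chi(t)/d=\mathbb E_h\langle v|g|v\rangle$ for $v=\bigotimes v_i^{\otimes a_i}$. By (C1) and (C2),
$$
\kappa\le\mathbb E_{t,h}\prod_i|\det(P_igP_i)|^{a_i}.
$$

By Hoeffding's inequality, $|\operatorname{Tr}t|\le n/10$ except with probability $Ce^{-cn}$. For $\mathsf{SU}(n)$, first multiply $t$ by a uniform phase to make its eigenvalues independent. Fix such a $t$.

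The map $\mathbb E_h\operatorname{Ad}_g$ acts on each irrep in $\operatorname{End}\mathbb C^n$ by its normalized character at $t$. The nontrivial characters are $|\operatorname{Tr}t|^2-1$ or $\frac12((\operatorname{Tr}t)^2\pm\operatorname{Tr}t^2)+O(1)$. Their normalized values thus have modulus at most $0.01+O(1/n)$, and
$$
\mathbb E_h\|P_igP_i\|_2^2\le j_i^2/n+j_i\big(0.01+O(1/n)\big)\le0.6\,j_i .
$$

The function $h\mapsto\|P_igP_i\|_2$ is 2-Lipschitz. By Fact 4 and a union bound, $\|P_igP_i\|_2^2\le0.9\,j_i$ for all $i$, except with probability $Ce^{-cn}$. On this event, the arithmetic–geometric mean inequality gives $|\det(P_igP_i)|\le0.9^{j_i/2}$. Therefore
$$
\kappa\le0.9^{k/2}+Ce^{-cn}.
$$
Both $k$ and $n$ exceed $(\log d)^{1/3}$, so this proves the claim.

### 2. Symmetric groups

Large $d$ implies large $n$. A uniform permutation has at least $F$ fixed points with probability at most $1/F!$. Using $\mathbb E|\chi|^2=1$ and Fact 6, for every integer $1\le F\le n$ we get
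$$
\kappa\le d^2/F!+d^{-c\log(n/F)/\log n}.
$$
We choose $F$ according to the size of $d$.

- If $\log d\le\sqrt n$, take $F=\lceil\sqrt n\rceil$. Then $\kappa\le d^{-1}+d^{-c}$.
- If $\sqrt n<\log d\le\frac18n\log n$, take $F=\lceil n/2\rceil$. Then $\kappa\le e^{-n}+\exp(-c\log d/\log\log d)$.
- If $\log d>\frac18n\log n$, take $F=n-\lceil n^{2/5}\rceil$. The degree bound in Fact 6 gives $\kappa\le n^{\lceil n^{2/5}\rceil}e^{-c\sqrt n}+e^{-cn^{2/5}}$.

Since $\log d\le n\log n$, each bound is at most $\exp(-c(\log d)^{1/3})$ for large $d$. This completes the proof of Lemma 1, and hence of Theorem 2. ∎
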